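# Divisor Conditions for the Spark of Fourier Matrices with a Missing Row

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the spark that survives when one interior row is deleted from a block of consecutive rows of the $N\times N$ Discrete Fourier Transform (DFT) matrix. If the central row is deleted and $b-1$ rows remain on each side, the Vandermonde bound guarantees only spark $b$. We show that, for every $N$, each nonzero null vector is then either a modulated Dirac comb or has at least $10b/9$ nonzero entries. The factor $10/9$ improves to $3/2$, $4/3$, $5/4$ or $6/5$ when $N$ is not divisible by $2$, $3$, $4$ or $5$ respectively, and these four factors are optimal. We also give bounds for other positions of the missing row, and an exact formula for every position when $N$ is a prime power. The main tool is a sharp theorem on gaps in polynomials whose zeros are $N$-th roots of unity.**

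***Index Terms*—Spark, compressed sensing, Dirac comb, lacunary polynomials, roots of unity.**

## I. Introduction

Achanta et al. [1] asked when a block of consecutive Fourier samples can lose one sample and still form a full spark observation matrix. This paper asks how much is lost when it cannot.

In sparse recovery one observes $y=Ax$ and seeks the sparsest $x$ consistent with $y$. The *spark* of $A$ is the least number of nonzero entries in a nonzero null vector. Every $k$-sparse signal is determined by its observations iff the spark exceeds $2k$ [3]. It is thus the value of the spark that matters, whether or not it is maximal.

Suppose the observations consist of two runs of $b-1$ consecutive Fourier samples, separated by one missing sample. Full spark would be $2b-1$, whereas either run alone gives $b$. If $b$ divides the signal length $N$, the spark is indeed $b$, because a modulated Dirac comb with $b$ teeth is visible only at the missing frequency. One lost sample then makes an entire run useless. Our question is whether *anything other than a comb can do comparable damage*.

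Without arithmetic the answer is yes. If spikes may lie anywhere on the circle, there are invisible signals with $b+1$ spikes that are not combs. We show that on a DFT grid, however fine, the answer is no. Let $\ell$ be the least positive integer that does not divide $N$. Then every nonzero null vector other than a comb has at least

$$\Big(1+\frac1{\min\{\ell,9\}}\Big)\,b$$

nonzero entries. The factor is optimal for each $\ell\le5$, that is, in each of the four classes of $N$ not divisible by $60$. As a consequence, the spark is determined exactly whenever $N$ has a divisor between $b$ and this bound. If $N$ is odd and has no divisor in that range, more than three quarters of the full spark survives.

Section II reviews earlier work. Section III proves this result, together with versions for an off-center missing row and for two separated runs. Section IV computes the spark exactly when $N$ is a prime power.

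## II. Related Work

We first fix notation. Write $\zeta_N=e^{j2\pi/N}$, and let $U_N$ be the group of $N$-th roots of unity. For $\mathcal M\subset\{0,\dots,N-1\}$, the matrix $A(\mathcal M,N)$ has entries $z^k$, with rows indexed by $k\in\mathcal M$ and columns by $z\in U_N$. Except in Theorem 3.3,

$$\mathcal M=\{0,1,\dots,K\}\setminus\{n\},\qquad 1\le n<K<N. \tag{II.1}$$

Replacing $n$ by $K-n$ only reverses the rows and permutes and rescales the columns. We therefore assume $n\le K/2$ and put

$$a=n+1,\qquad b=K-n+1,\qquad 2\le a\le b. \tag{II.2}$$

Full spark then means spark $K+1=a+b-1$. Throughout, $\ell$ is the least positive integer not dividing $N$, and $\lambda=\min\{\ell,9\}$.

For a vector $v=(v_z)_{z\in U_N}$ define the moments $c(k)=\sum_z v_zz^{n+k}$. Then $v$ is a null vector iff

$$c(k)=0\quad\text{for }-a<k<b,\ k\ne0. \tag{II.3}$$

By the Vandermonde determinant, a nonzero vector with at most $s$ nonzero entries cannot have $s$ consecutive vanishing moments. Hence the spark is at least $b$. This is the BCH bound of coding theory.

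For $m\mid N$, a *comb* of size $m$ is a nonzero multiple of the vector that equals $z^{-n}$ on one coset of $U_m$ and vanishes elsewhere. Its moments are nonzero exactly at the multiples of $m$, so it is a null vector iff $m\ge b$.

Earlier results on (II.1) concern full spark. The first is from [1]; see also the journal version [2].

*Theorem 2.1 ([1]):* Under (II.1), $A(\mathcal M,N)$ lacks full spark iff the $n$-th elementary symmetric function vanishes at some $K$ distinct elements of $U_N$.

It is deduced in [1] that full spark holds if $\binom Kn$ is not a nonnegative integer combination of the prime factors of $N$. The second result covers all row sets.

*Theorem 2.2 ([4], [5]):* If $N$ is a prime power, then $A(\mathcal M,N)$ has full spark iff, for each $d\mid N$, the numbers of elements of $\mathcal M$ in the residue classes modulo $d$ differ by at most one.

We know of no earlier bound for (II.1) and general $N$ that improves the BCH bound by a constant factor.

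Our methods come from the study of cyclotomic factors. Recognizing roots of unity by comparing the zeros of a polynomial with their powers goes back to Kronecker, and underlies the test of Bradford and Davenport [6]. Beukers and Smyth [7] proved that a plane curve whose Newton polygon has area $V>0$ has either infinitely many, or at most $22V$, points whose coordinates are roots of unity. Lemma 3.2 below adapts their method. Using their theorem in its place would give $22/21$ instead of $10/9$. For integer coefficients, the auxiliary equations in that lemma also appear in [8]. Gaps between the exponents of particular families of cyclotomic polynomials are studied in [9], [10]. Theorem 3.1 instead concerns all polynomials with zeros in $U_N$.

## III. Results for General $N$

We first translate linear dependence into a gap in a polynomial. For a multiset $S$ of $s$ points on the unit circle, put

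$$P(x)=\prod_{z\in S}(1-zx)=\sum_{k=0}^sP_kx^k .$$

Since $\bar z=1/z$ on $S$, we have the symmetry, also used in [1],

$$P_{s-k}=P_s\overline{P_k}. \tag{III.1}$$

The following lemma extends Theorem 2.1, which is the case $s=K$. It is a form of the standard description of quadrature rules by their node polynomials; see [11].

*Lemma 3.1:* Assume (II.1) and (II.2), and let $S\subset U_N$ have $s$ elements. The columns indexed by $S$ are dependent iff $s\ge b$ and

$$P_k=0\quad\text{for }s-b<k<a. \tag{III.2}$$

If $s\le a+b-2$, the dependence is unique up to a scalar.

*Proof:* If $s\ge a+b-1$, there are more columns than rows and (III.2) is vacuous. So let $s\le a+b-2$. By (III.1), condition (III.2) is equivalent to

$$P_k=0\quad\text{for }s-a<k<b. \tag{III.3}$$

Let $v\neq0$ be a null vector supported in $S$. The Vandermonde argument gives $s\ge b$. It also gives $c(0)\ne0$, since otherwise $a+b-1$ consecutive moments vanish. This proves uniqueness. For every $k$,

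$$\sum_{i=0}^sP_i\,c(k-i)=\sum_{z\in S}v_zz^{n+k}P(1/z)=0 .$$

If $s-a<k<b$, then (II.3) reduces the left side to $P_kc(0)$. Thus (III.3) holds.

Conversely, assume $s\ge b$ and (III.3). Let $T(x)=\sum_{k\le s-a}P_kx^k$, and define $v$ by the partial fraction expansion

$$\frac{T(x)}{P(x)}=\sum_{z\in S}\frac{v_zz^n}{1-zx}.$$

At $0$ the right side equals $\sum_{k\ge0}c(k)x^k$ and the left side is $1+O(x^b)$. At infinity the right side equals $-\sum_{k\ge1}c(-k)x^{-k}$ and the left side is $O(x^{-a})$. Hence $c(0)=1$ and (II.3) holds. ■

A sparse null vector thus gives a polynomial with a long gap that starts early. The next theorem shows that such a gap must end at a divisor of $N$.

*Theorem 3.1:* Let $S$ be a multiset of elements of $U_N$. Suppose $P_r\ne0$, $P_m\ne0$ and $P_k=0$ for $r<k<m$. If $m>\ell r$, then $m$ divides $N$, and all zeros of $Q(x)=\sum_{k\le r}P_kx^k$ lie in $U_N$.

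*Proof:* Write $Q(x)=\prod_{\alpha\in Z}(1-\alpha x)$, where $Z$ is a multiset of $r$ nonzero algebraic numbers. Let $\psi_k$ denote the sum of the $k$-th powers of a multiset, and put $\delta(k)=\psi_k(S)-\psi_k(Z)$. Taking logarithms in $P/Q=1+P_mx^m+\cdots$ gives

$$\delta(k)=0\quad(0<k<m),\qquad\delta(m)\ne0. \tag{III.4}$$

*Step 1: the elements of $Z$ are roots of unity.* By minimality, $\ell$ is a power of a prime $p$. Also $q=\ell/p$ divides $N$, and $p\nmid N/q$. Let $Y$ be the multiset of $q$-th powers of elements of $Z$. In a finite Galois extension of $\mathbb Q$ containing $Y$ and $U_{N/q}$, choose an automorphism $\sigma$ that raises each element of $U_{N/q}$ to the power $p$. Then $\sigma(z^q)=z^\ell$ for $z\in U_N$.

For $1\le k\le r$ we have $\ell k<m$, so (III.4) gives

$$\psi_k(\sigma Y)=\sigma\psi_{qk}(S)=\psi_{\ell k}(S)=\psi_k(Y^p).$$

By Newton's identities, $\sigma Y=Y^p$ as multisets. Iterating gives $Y=Y^{p^f}$, where $f$ is the order of $\sigma$. The map $y\mapsto y^{p^f}$ therefore permutes the finitely many distinct elements of $Y$. As they are nonzero, they are roots of unity.

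*Step 2: $Z\subset U_N$.* Let $L$ be the least multiple of $N$ with $Z\subset U_L$. Every integer $k$ is congruent modulo $L$ to a unit times $\gcd(k,L)$. So $\delta(k)$ is a Galois conjugate of $\delta(\gcd(k,L))$, and

$$\delta(k)=0\quad\text{whenever }\gcd(k,L)<m. \tag{III.5}$$

Suppose $L\ne N$. Choose a prime $t$ dividing $L/N$, put $h=L/t$, and let $t^u$ be the largest power of $t$ dividing $L$. Since $N\mid h$,

$$\varepsilon(k):=\delta(k+h)-\delta(k)=\sum_{\alpha\in Z}(1-\alpha^h)\alpha^k .$$

Let $1\le k\le2r$, so that $k<m$. If $t^u\nmid k+h$, then $\gcd(k+h,L)$ divides $h$, and hence divides $k$. In that case $\varepsilon(k)=0$ by (III.5). Consequently

$$(1-\zeta_{t^u}^{\,k+h})\,\varepsilon(k)$$

vanishes for $k=1,\dots,2r$. It is a linear combination of at most $2r$ geometric sequences with nonzero ratios, so it vanishes for all integers $k$.

As $t^u\nmid h$, taking $k=0$ gives $\sum_{\alpha\in Z}(1-\alpha^h)=0$. Taking real parts forces $\alpha^h=1$ for all $\alpha\in Z$. This contradicts the choice of $L$. Thus $L=N$.

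Finally, $\delta(m)\neq0$ and (III.5) give $\gcd(m,N)\ge m$, so $m\mid N$. ■

The factor $\ell$ is optimal for every $N$. Let $I_d>0$ be the number of irreducible polynomials of degree $d$ over $\mathbb F_2$. Euler's product $\prod_{d\ge1}(1-x^d)^{I_d}=1-2x$ gives

$$\prod_{d<\ell}(1-x^d)^{I_d}=1-2x+I_\ell x^\ell+\cdots .$$

The zeros of this polynomial lie in $U_N$. Here $r=1$ and $m=\ell$, and both conclusions of the theorem fail.

Theorem 3.1 weakens as $N$ acquires more small divisors. To obtain a bound valid for all $N$ we need a second lemma. For a rational function $F$, write $F^\sigma$ for the result of applying $\sigma$ to its coefficients.

*Lemma 3.2:* Let $F$ be a rational function with coefficients in a cyclotomic field. Suppose it has $w\ge1$ zeros and poles in $\mathbb C\setminus\{0\}$, counted with multiplicity. Then $F(z)=1$ for at most $5w$ roots of unity $z$. If $N$ is odd and the coefficients lie in $\mathbb Q(\zeta_N)$, then $F(z)=1$ for at most $2w$ elements of $U_N$.

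*Proof:* Write $F=x^hF_1/F_2$, with $F_1,F_2$ coprime polynomials that do not vanish at $0$. Then $\deg F_1+\deg F_2=w$. Let $G(x)=F^\sigma(\pm x)$ for some automorphism $\sigma$ and some sign. Cancelling powers of $x$ and clearing denominators shows the following.

(A) Unless $G=F$ identically, the equation $G(x)=F(x)$ has at most $w$ nonzero solutions.

(B) The equation $G(x^2)=F(x)^2$ has at most $2w$ nonzero solutions.

The equation in (B) is never an identity. Indeed, the largest multiplicity of a zero or pole in $\mathbb C\setminus\{0\}$ is twice as large on the right as on the left.

For odd $N$, apply (B) with $\sigma(\zeta_N)=\zeta_N^2$. This proves the second claim.

For the first claim, if $F(x)=H(x^2)$, apply induction on $w$ to $H$. So assume $F$ is not even. Replace $F(x)$ by $F(\eta x)$, choosing the root of unity $\eta$ to minimize the integer $C$ for which the coefficients lie in $\mathbb Q(\zeta_C)$. Let $2^\mu$ be the largest power of $2$ dividing $C$. By minimality, $\mu=0$ or $\mu\ge2$. Let $J$ be an odd number divisible by the odd parts of $C$ and of the orders of the finitely many roots of unity that solve $F(z)=1$.

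Suppose a solution $z$ has order $2^\nu$ times an odd number, with $\nu>\max\{\mu,1\}$. Put $L=2^\nu J$. The automorphism $\zeta_L\mapsto\zeta_L^{1+L/2}$ fixes $\zeta_C$ and sends $z$ to $-z$. Thus $F(-z)=1=F(z)$. By (A), there are at most $w$ such solutions. We count the remaining solutions in two cases.

*Case $\mu=0$.* They lie in $\pm U_J$. The automorphism $\sigma:\zeta_J\mapsto\zeta_J^2$ sends each to $\pm z^2$, so $F^\sigma(\pm z^2)=1=F(z)^2$. By (B), there are at most $4w$ of them.

*Case $\mu\ge2$.* They lie in $U_L$ with $L=2^\mu J$. The automorphism $\tau:\zeta_L\mapsto\zeta_L^{1+L/2}$ sends each to $\pm z$, so $F^\tau(\pm z)=1=F(z)$. Also $\tau\zeta_C=-\zeta_C$, so the fixed field of $\tau$ in $\mathbb Q(\zeta_C)$ is $\mathbb Q(\zeta_{C/2})$.

If $F^\tau(x)=F(x)$ identically, then $F(x)$ has coefficients in that smaller field. If $F^\tau(-x)=F(x)$ identically, then $F(\zeta_Cx)$ does. Both contradict the minimality of $C$. By (A), there are at most $2w$ remaining solutions. ■

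We can now prove the main result.

*Theorem 3.2:* Assume (II.1) and (II.2). Let $v\neq0$ be a null vector of $A(\mathcal M,N)$ that has $s$ nonzero entries and is not a comb.

(i) We have $s\ge\min\{2a,\ (1+1/\lambda)b\}$. In particular, if $a=b$, then $s\ge(1+1/\lambda)b\ge10b/9$.

(ii) If $N$ has no divisor $d$ with $a\le d\le s/2$, then $s\ge b+a/\ell$.

*Proof:* Suppose (i) or (ii) fails. Then $s\le a+b-2$. Indeed, in (ii) we have $s<b+a/2\le a+b-1$. In (i) we have $s<2a\le a+b-1$ if $a<b$, and $s<3b/2\le2b-1$ if $a=b$.

Let $S$ be the support of $v$ and apply Lemma 3.1. Let $r$ be the largest index at most $s-b$ with $P_r\ne0$, and let $m$ be the next index with $P_m\ne0$. By (III.2), $m\ge a$.

We claim that $m>s/2$. In (i) this follows from $s<2a$. In (ii) we have $\ell r\le\ell(s-b)<a\le m$. So $m\mid N$ by Theorem 3.1, and the hypothesis on divisors gives the claim.

By (III.1), $P_{s-m}\ne0$. Since $s-m<m$, this forces $s-m\le r$. Likewise $P_{s-r}\ne0$ and $s-r\ge b>r$, which forces $s-r\ge m$. Hence $m=s-r\ge b$, and

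$$P(x)=Q(x)+x^mR(x),\qquad R(x)=P_s\,x^r\,\overline{Q(1/\bar x)},$$

where $Q$ and $R$ have degree $r$ and nonzero constant terms.

In (i) we have $\lambda r\le\lambda(s-b)<b\le m$, and in (ii) we have $\ell r<m$. So either $m>\ell r$ or $m>9r$. We show that $R/Q$ is constant in both cases.

If $m>\ell r$, Theorem 3.1 puts the zeros of $Q$ on the unit circle. Then $R$ has the same zeros as $Q$, with the same multiplicities.

If $m>9r$, suppose $R/Q$ is not constant, and let $g<r$ be the degree of $\gcd(Q,R)$. The function $F=-x^mR/Q$ has $2(r-g)$ zeros and poles in $\mathbb C\setminus\{0\}$. The $s$ zeros of $P$ are distinct roots of unity. At most $g$ of them are zeros of $Q$, and the others solve $F=1$. Lemma 3.2 gives

$$m+r=s\le g+10(r-g)\le10r,$$

a contradiction.

Thus $P(x)=Q(x)(1+\gamma x^m)$ for some $\gamma\ne0$, and $S$ contains a coset of $U_m$. Since $m\ge b$, a comb on this coset is a null vector. By the uniqueness in Lemma 3.1, $v$ is such a comb, contrary to assumption. ■

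The smallest comb in the null space has size $D$, the least divisor of $N$ that is at least $b$. This gives the following.

*Corollary 3.1:* Under (II.1) and (II.2),

$$\min\{D,\ 2a,\ (1+1/\lambda)b\}\le\mathbf{spark}(A(\mathcal M,N))\le D .$$

If $N$ has no divisor $d$ with $a\le d<(b+a/\ell)/2$, the spark is also at least $\min\{D,\ b+a/\ell\}$.

For instance, take $N=1125$, $K=60$ and $n=30$. The BCH bound is $31$, while the corollary shows that the spark is exactly $45$.

For $a=b$, the conditions (II.3) together with $c(0)=1$ define a quadrature rule for the mean of trigonometric polynomials of degree less than $b$. Theorem 3.2 then says that such a rule, if it has fewer than $10b/9$ nodes and all are at rational multiples of $2\pi$, is the equal-weight rule on a regular polygon.

Rationality is essential. For $0<t<1$, the polynomial $1+tx+tx^b+x^{b+1}$ has $b+1$ distinct zeros on the unit circle, because $x^b(x+t)/(1+tx)$ is a Blaschke product. The proof of Lemma 3.1 then gives a rule with $b+1$ nodes that are not equally spaced. This also shows that our bounds concern exact recovery and give no stability that is uniform in $N$.

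We next show that the factor in Theorem 3.2(i) is optimal for $\ell\le5$.

*Example 3.1:* In each row of the table, $P$ is the polynomial of the set $S=\{\zeta_{N_0}^i: i\in E\}$. Here $\theta=\zeta_5+\zeta_5^{-1}$ and $\beta=\zeta_7+\zeta_7^2+\zeta_7^4$.

| $\ell$ | $N_0$ | $E$ | $P(x)$ |
|---|---|---|---|
| 2 | 5 | $0,\pm1$ | $1-(1+\theta)x+(1+\theta)x^2-x^3$ |
| 3 | 10 | $0,5,\pm2$ | $1-\theta x+\theta x^3-x^4$ |
| 4 | 42 | $\pm7,6,12,24$ | $1+\bar\beta x-\beta x^4-x^5$ |
| 5 | 24 | $0,12,\pm1,\pm7$ | $1-\sqrt2x+\sqrt2x^5-x^6$ |

The third polynomial is $(1-x+x^2)(1-\beta x+\bar\beta x^2-x^3)$, where $\beta+\bar\beta=-1$. The fourth follows from $2\cos(\pi/12)$ and $2\cos(7\pi/12)$ having sum $\sqrt2$ and product $-1$.

Take any prime $d>N_0$, and put $N=N_0d$ and $a=b=\ell d$. The least non-divisor of $N$ is $\ell$, and $K=2b-2<N$. The polynomial $P(x^d)$ has $s=(\ell+1)d$ distinct zeros in $U_N$ and satisfies (III.2). Lemma 3.1 gives a null vector with at most $s$ nonzero entries.

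The values of $D$ in the four rows are $5d,5d,6d,6d$. In the first three rows $s<D$. In the last row $s=D$, but $P(x^d)$ is not a binomial. So the null vector is never a comb, and it attains the bound $(1+1/\ell)b$. In the first three rows the spark itself equals $(1+1/\ell)b<D$.

Lemma 3.2 also applies when a whole burst of samples is missing between the two runs.

*Theorem 3.3:* Suppose a proper subset $\mathcal M$ of $\{0,\dots,N-1\}$ contains both $\{i+1,\dots,i+b-1\}$ and its translate by $h$. Let $s=\mathbf{spark}(A(\mathcal M,N))$. If $s<10b/9$, or if $N$ is odd and $s<4b/3$, then $\gcd(k,N)\ge s$ for some integer $k$ with $|k-h|\le s-b$.

*Proof:* Choose a null vector $v$ with entries in $\mathbb Q(\zeta_N)$ and support $S$ of size $s$. Put $\Pi(x)=\prod_{z\in S}(x-z)$, and define polynomials $Q,R$ by

$$\frac{Q}{\Pi}=\sum_{z\in S}\frac{v_zz^{i+1}}{x-z},\qquad\frac{R}{\Pi}=\sum_{z\in S}\frac{v_zz^{i+h+1}}{x-z}.$$

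Both fractions are $O(x^{-b})$ at infinity, so $Q$ and $R$ have degree at most $s-b$. Comparing residues gives $R(z)=z^hQ(z)\ne0$ on $S$.

Thus $F=x^hQ/R$ equals $1$ on $S$, and it has $w\le2(s-b)$ zeros and poles in $\mathbb C\setminus\{0\}$. If $w\ge1$, Lemma 3.2 gives $s\le10(s-b)$, and $s\le4(s-b)$ for odd $N$. These contradict the hypothesis. So $F=\gamma x^k$ with $|k-h|\le s-b$. Then $z^k$ is constant on $S$, whence $s\le\gcd(k,N)$. ■

## IV. The Case Where $N$ Is a Prime Power

We return to (II.1). For prime powers, Lemma 3.1 can be combined with reduction modulo the prime, the device behind Theorem 2.2. This gives the spark for every position of the missing row. Define

$$\kappa_N(a,b)=\min_{d\mid N}\ d\,\big(\lceil a/d\rceil+\lceil b/d\rceil-1\big). \tag{IV.1}$$

This is the least size of a sumset $X+Y$ with $|X|=a$ and $|Y|=b$ in an abelian group of order $N$ [14]. When $N$ is a power of two, it is the Hopf–Stiefel number $a\circ b$ [12], [13].

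*Theorem 4.1:* Under (II.1) and (II.2), $\mathbf{spark}(A(\mathcal M,N))\le\kappa_N(a,b)$. Equality holds if $N$ is a prime power.

*Proof:* Let $d$ attain the minimum in (IV.1), and put $s=\kappa_N(a,b)$. Then $b\le s\le a+b-1\le N$. Let $S$ be a union of $s/d$ cosets of $U_d$, so that $P$ is a polynomial in $x^d$. Since $s-b\ge d(\lceil a/d\rceil-1)$, no multiple of $d$ lies strictly between $s-b$ and $a$. Lemma 3.1 gives the upper bound.

Now let $N$ be a power of the prime $p$, and let $S$ index $s$ dependent columns. There is a ring homomorphism $\mathbb Z[\zeta_N]\to\mathbb F_p$ sending $\zeta_N$ to $1$. It sends $P(x)$ to $(1-x)^s$. By Lemma 3.1, $s\geq b$ and $p$ divides $\binom sk$ for $s-b<k<a$.

Let $u$ be the least index exceeding $s-b$ with $p\nmid\binom su$. Then $a\le u\le s$. Let $d$ be the largest power of $p$ dividing $u$. Since $d\le N$, we have $d\mid N$. Let $\rho$ be the remainder of $s$ modulo $d$, and put $u'=u-d+\rho<u$.

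By Lucas' theorem, each base-$p$ digit of $u$ is at most the corresponding digit of $s$. The same then holds for $u'$, so $p\nmid\binom s{u'}$. Hence $u'\le s-b$. Thus $u$ and $s-u'$ are multiples of $d$ that are at least $a$ and $b$ respectively. Therefore

$$d\big(\lceil a/d\rceil+\lceil b/d\rceil-1\big)\le u+(s-u')-d=s-\rho\le s.\qquad ■$$

The cost of a missing sample can depend sharply on its position. With $N=64$ and $K=14$, deleting row $6$ leaves spark $15$, while deleting row $7$ leaves spark $8$.

Equality can fail when $N$ has two prime factors. For $N=10$ and $\mathcal M=\{0,1,3,4\}$, the example of [4] discussed in [1], the spark is $4$ while $\kappa_{10}(3,3)=5$.

The upper bound also shows that [1, Theorem 4.2], stated there without proof, needs a further hypothesis. For $N=15$ and $\mathcal M=\{0,1,3,4\}$ the spark is $3$, although $K=4$ is not a nonnegative integer combination of $3$ and $5$.

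## V. Conclusion

When the central row of a block of DFT rows is missing, only Dirac combs can bring the spark close to the BCH bound $b$. Every other nonzero null vector has at least $(1+1/\min\{\ell,9\})b$ nonzero entries, where $\ell$ is the least non-divisor of $N$. This factor is optimal for $\ell=2,3,4,5$. We also obtained bounds for an off-center missing row and for two separated runs, and the exact spark for one missing row at prime power lengths.

We have not determined the optimal factor when $60$ divides $N$. It is at least $10/9$ by Theorem 3.2. It is at most $6/5$, since the last null vectors of Example 3.1 remain null vectors on any finer grid containing theirs. We conjecture that it equals $6/5$.
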